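# Repairing the Symmetric Rank One Update Subject to Box Constraints and Errors

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Brayton and Cullum proved that, for a nonsingular quadratic on a box, a breakdown of the symmetric rank one update can be removed by altering the step along a coordinate line. Their repair can make the Hessian approximation arbitrarily worse. We give a repair that makes it better, with no definiteness assumption. For a quadratic with exact gradients, let $\sigma>0$ be the secant residual per unit length of a trial step. Four gradient differences yield a unit direction for which the update denominator has modulus at least $\sigma$ and the squared Frobenius error falls by at least $\sigma^2$. Both bounds are sharp, and in dimension six or more no deterministic rule attains them with three differences. Six differences give a procedure that tolerates errors. If each product with a fixed Hessian is measured to within $\eta$, and residuals up to $128\eta$ are ignored, then the Frobenius error never increases and the number of updates is at most twice the rank of the initial error, whatever the trial steps.

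## Introduction

Our problem is to minimize a smooth function $f$ over a box $C=\{x \mid a_j\le x_j\le b_j,\ 1\le j\le n\}$, where $-\infty\le a_j<b_j\le\infty$, using gradients that may contain errors. A symmetric approximation $G$ to the Hessian $Q$ is revised by the symmetric rank one (SR1) formula
$$G^*=G+\frac{(y-Gs)(y-Gs)^T}{s^T(y-Gs)}.\tag{1}$$

Here $s$ is a change in $x$, $y$ is the corresponding change in the gradient $g$, and a star marks an updated quantity. We write $E=G-Q$, and $H=G^{-1}$ when the inverse exists. The Euclidean and spectral norms are $\|\cdot\|$, the Frobenius norm is $\|\cdot\|_F$, and the $e_j$ are the coordinate vectors.

For a quadratic, each update (1) that is defined lowers the rank of $E$. This gives finite termination with arbitrary steps, see Fiacco and McCormick [3]. However, the denominator of (1), or the denominator $y^T(Hy-s)$ of the update of $H$, may vanish. The remedy of Brayton and Cullum [1, Theorem 5], which extends Cullum and Brayton [2], is as follows. If $f$ is quadratic, $Q$ is nonsingular, $Hy\ne s$ and $y^T(Hy-s)=0$, then some multiple of some $s+\beta e_j$ is a feasible step that does not increase $f$ and makes the latter denominator nonzero. The theorem bounds neither the denominator nor the new error, and it assumes exact gradients. We supply both bounds and allow errors.

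Later work controls (1) through additional hypotheses. Conn, Gould and Toint [4] assume uniformly independent steps and $|s^T(y-Gs)|\ge c\|s\|\|y-Gs\|$. Their error estimate grows by a factor $1+2/c$ per update; see also Arguillère [5]. Rodomanov and Nesterov [6], Lin, Ye and Zhang [7], and Ye et al. [8] obtain a decreasing error by keeping $E$ positive semidefinite.

Other formulas are known to reduce the Frobenius error. These include Powell's symmetric rank two update (see Dennis and Moré [9]) and the unsymmetric updates of Griewank, Schlenkrich and Walther [10] and Goreinov, Oseledets and Savostyanov [11]. Formula (1) is also a Nyström step applied to $E$. For indefinite matrices, Park and Nakatsukasa [12] and Chen et al. [13] stabilize the Nyström method by changing its formula.

For gradients with errors, Xie, Byrd and Nocedal [14] and Shi et al. [15] lengthen the differencing interval of BFGS and prove linear convergence to a neighborhood of the minimizer of a strongly convex function. Mokhtari and Patitucci [16] use extra exact gradient differences to refresh the columns of $G$ cyclically. As in these papers, we separate the measurement of curvature from the movement of $x$.

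We keep formula (1) and choose the pair to which it is applied. No assumption is made on the signs of $Q$ or $E$, on the denominators, or on the independence of the steps.

In Section 2, two examples show what must change in the repair of [1]. Section 3 outlines the new procedure. Section 4 treats exact gradients and proves optimality (Theorems 1 and 2). Section 5 shows that error reduction and finite termination survive errors, with constants independent of $n$ (Theorem 3). Section 6 applies this to the minimization of nearly quadratic functions on $C$.

## 2. Two Examples

Let $f$ be quadratic, apply (1) along $u$, and put $w=Eu$. Then $E^*=E-ww^T/u^Tw$. For any $u,w$ with $u^Tw\ne0$, a matrix of this form satisfies
$$\|E\|_F^2-\|E^*\|_F^2=\theta(2\rho-\theta),\qquad \theta=\frac{\|w\|^2}{u^Tw},\quad \rho=\frac{w^TEw}{\|w\|^2},\tag{2}$$
and $\|E^*\|\ge|\theta|-\|E\|$.

**Example 1.** Let $n=2l$ with $l$ a power of 2, and let $W$ be an $l\times l$ orthogonal matrix with entries $\pm l^{-1/2}$. Take
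$$Q=\begin{pmatrix}0&W\\W^T&0\end{pmatrix},\qquad G=2Q,\qquad s=e_1.$$
Then $E^2=I$, $Hy-s=-s/2$ and $y^T(Hy-s)=0$. Every $u=s+\beta e_j$ has $|u^TEu|\le\|u\|^2/\sqrt l$. Hence every coordinate repair has $|\theta|\ge\sqrt l$, and $\|E^*\|\ge\sqrt l-1$ although $\|E\|=1$.

**Example 2.** Take the same matrices with $l=1$ and $W=1$. Let $f=x_1x_2-x_1+Mx_2$ with $M>0$, and let $C=[0,1]^2$, $x=0$, $s=e_1$. A feasible step $u$ from $x$ that does not increase $f$ has $u_1\ge Mu_2$. If its update is defined, then $\theta=(u_1^2+u_2^2)/(2u_1u_2)\ge M/2$, so $\|E^*\|\ge M/2-1$.

Thus a repair that reduces the error must use more than one coordinate line. It must also be allowed to difference the gradient between two feasible points, neither of which need be $x$.

## 3. Outline of Procedure

The data are $G$, a point $x\in C$, a trial step $s\ne0$, a threshold $\tau\ge0$, and an integer $m\in\{2,3\}$.

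**A. Measurements.** A measurement along a unit vector $v$ is any vector $z$ with
$$\|z-Ev\|\le\eta.\tag{3}$$
It can be obtained from two feasible gradient evaluations under the following assumption.

> **(A)** $f$ is twice continuously differentiable and $\|\nabla^2f-Q\|\le\zeta$ on $C$, for a fixed symmetric $Q$. The computed gradient $\tilde g$ satisfies $\|\tilde g-g\|\le\delta$. Every side of $C$ has length at least $2h>0$.

Write $v=v'+v''$, where $v'$ retains the components for which $a_j\le x_j+hv_j\le b_j$. Then $x+hv'$ and $x-hv''$ are feasible, lie within $h$ of $x$, and differ by $hv$. Therefore
$$z=Gv-[\tilde g(x+hv')-\tilde g(x-hv'')]/h$$
satisfies (3) with $\eta=\zeta+2\delta/h$.

**B. Test.** Measure $z_1$ along $v_1=s/\|s\|$, and put $\sigma=\|z_1\|$. If $\sigma\le\tau$, then $s$ *passes* and $G$ is unchanged. Otherwise continue.

**C. Lanczos Steps.** For $j=1,2,\dots$, let $\alpha_j=v_j^Tz_j$, and let $\beta_j$ be the norm of the component of $z_j$ orthogonal to $v_1,\dots,v_j$. If $j=2m$ or $\beta_j=0$, stop and put $k=j$. Otherwise normalize that component to get $v_{j+1}$, and measure $z_{j+1}$ along it.

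Let $V=(v_1,\dots,v_k)$. Let $T$ be the symmetric tridiagonal matrix with diagonal $\alpha_1,\dots,\alpha_k$ and off-diagonal $\beta_1,\dots,\beta_{k-1}$. Observe that $\|Te_1\|=\sigma$.

**D. Choice of Direction.** If $k<2m$, let $c$ be an eigenvector of $T$ for an eigenvalue of largest modulus.

If $k=2m$, the off-diagonal entries are nonzero. So $T$ has distinct eigenvalues $\lambda_1>\dots>\lambda_{2m}$, and the squared first components $\omega_j$ of its unit eigenvectors are positive. Consider the condition
$$\lambda_m\ge\sigma,\qquad\text{or}\qquad \Big(\lambda_{m+1}>-\sigma\ \text{ and }\ \sum_{j\le m}\omega_j(\lambda_j^2-\sigma^2)\ge0\Big).\tag{4}$$
One of $T$ and $-T$ satisfies (4). Indeed, if the first alternative fails for both, then $\lambda_m<\sigma$ and $\lambda_{m+1}>-\sigma$. Since $\sum_{j\le2m}\omega_j(\lambda_j^2-\sigma^2)=0$, one half of this sum is nonnegative, and this gives the second alternative for $T$ or $-T$.

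If $T$ satisfies (4), set
$$c=T^{m-2}\phi(T)e_1,\qquad \phi(\lambda)=\prod_{j>m}(\lambda-\lambda_j).\tag{5}$$
Otherwise compute $c$ in the same way from $-T$. Filtering by unwanted Ritz values is the exact shift device of Sorensen [17]. The rule (4) decides which half to discard.

**E. Updating.** Scale $c$ to unit length, and set
$$u=Vc,\qquad w=VTc,\qquad G^*=G-\frac{ww^T}{u^Tw}.\tag{6}$$
This is (1) for the pair $(u,\,Gu-w)$. At most $2m$ measurements have been used, including the one along $s$.

## 4. Symmetric Rank 1 Update with Exact Gradients

We need two lemmas. The first gives moment inequalities for weights that may lie partly on the negative axis.

**Lemma 1.** Let $\chi(\lambda)=(\lambda-1)/(\lambda+1)$. Suppose that finitely many nodes $\lambda_j>-1$ and weights $\pi_j\ge0$, not all zero, satisfy
$$\sum\pi_j\chi(\lambda_j)\ge0.\tag{7}$$
Put $M_i=\sum_j\pi_j\lambda_j^i$. Then
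$$\frac{M_2}{M_1}\ge\frac{M_1}{M_0}\ge1,\qquad \frac{2M_3}{M_2}-\frac{M_2}{M_1}\ge1.$$
Moreover, the weights $\pi_j\lambda_j^2$ satisfy the same hypotheses.

**Proof of Lemma 1.** For $\lambda>-1$ we have $\lambda-1-2\chi(\lambda)=(\lambda-1)^2/(\lambda+1)\ge0$. Hence $M_1\ge M_0>0$. By the Cauchy–Schwarz inequality, $\theta=M_2/M_1\ge M_1/M_0$. The last assertion follows from $M_2>0$ and $\lambda^2\chi(\lambda)-\chi(\lambda)=(\lambda-1)^2\ge0$.

Now define
$$P(\lambda)=\lambda(\lambda-\theta)^2+\lambda^2(\lambda-1),\qquad K=\max(2,\theta^2).$$
Since $\theta M_1=M_2$, we have $\sum\pi_jP(\lambda_j)=2M_3-(\theta+1)M_2$. By (7), it suffices to prove $P\ge K\chi$ on $(-1,\infty)$. There are three cases.

If $\lambda\ge1$, then $(\lambda-\theta)^2+\lambda^2\ge\max(1,\theta^2/2)=K/2$. Therefore
$$P(\lambda)\ge(\lambda-1)[(\lambda-\theta)^2+\lambda^2]\ge K(\lambda-1)/2\ge K\chi(\lambda).$$

If $0\le\lambda\le1$, then $P(\lambda)\ge\lambda-1\ge2\chi(\lambda)\ge K\chi(\lambda)$.

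If $\lambda=-t$ with $0<t<1$, then
$$-P(\lambda)=t(t+\theta)^2+t^2(1+t)\le\theta^2t(1+t)(1+2t)\le\theta^2\,\frac{1+t}{1-t}\le-K\chi(\lambda),$$
where we used $\theta\ge1$ and $t(1-t)(1+2t)\le3/4$. Q.E.D.

The second lemma shows that rule (4) produces such weights.

**Lemma 2.** Let $F$ be a symmetric matrix such that
$$V^TFV=T,\qquad Fv_j=VTe_j\quad\text{for } j\le\min(k,2m-1).\tag{8}$$
Then $w=Fu$. With $\theta=\|w\|^2/u^Tw$ and $\rho_F=w^TFw/\|w\|^2$,
$$|\theta|\ge|u^Tw|\ge\sigma,\qquad \operatorname{sign}(\theta)\,(2\rho_F-\theta)\ge\sigma.\tag{9}$$
If $m=3$, then also $u=F\bar u$ for some $\bar u$ with $\|\bar u\|\le1/\sigma$.

**Proof of Lemma 2.** If $k<2m$, then $FV=VT$. So $Fu=w=\lambda u$ with $|\lambda|=\|T\|\ge\sigma$, and every assertion follows.

Let $k=2m$. The assertions are invariant under a common change of sign of $F$ and $T$, and under scaling. We may therefore assume that $T$ satisfies (4) and that $\sigma=1$.

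The polynomial defining $c$ in (5) has degree $2m-2$, and $T$ is tridiagonal. So the last component of $c$ is zero, and (8) gives $Fu=VTc=w$. Consequently
$$u^Tw=c^TTc,\qquad \|w\|^2=c^TT^2c,\qquad w^TFw=c^TT^3c.\tag{10}$$

In the eigenvector basis of $T$, the squared components of $\phi(T)e_1$ are $\pi_j=\omega_j\phi(\lambda_j)^2>0$ for $j\le m$, and zero for $j>m$. By (4), $\lambda_1,\dots,\lambda_m>-1$. We claim that these nodes and weights satisfy (7).

This is clear if $\lambda_m\ge1$. Otherwise $-1<\lambda_{m+1}<1$. On $[\lambda_{m+1},\infty)$, the quotient $(\lambda-\lambda_{m+1})/(\lambda+1)$ and the remaining factors of $\phi$ are nonnegative and increasing. Hence so is $\psi(\lambda)=\phi(\lambda)^2/(\lambda+1)^2$. It follows that $(\psi(\lambda_j)-\psi(1))(\lambda_j^2-1)\ge0$ for $j\le m$, and (4) gives
$$\sum_{j\le m}\pi_j\chi(\lambda_j)=\sum_{j\le m}\omega_j\psi(\lambda_j)(\lambda_j^2-1)\ge\psi(1)\sum_{j\le m}\omega_j(\lambda_j^2-1)\ge0.$$

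Before normalization, the squared components of $c$ are $\pi_j$ if $m=2$, and $\pi_j\lambda_j^2$ if $m=3$. Lemma 1 applies in both cases. It shows that $c\ne0$ and, with (10), proves (9).

Finally, let $m=3$ and $\bar u=V\phi(T)e_1/\|T\phi(T)e_1\|$. The last component of $\phi(T)e_1$ is zero, so $F\bar u=u$. The inequality $M_2\ge M_0$ for the weights $\pi_j$ gives $\|\bar u\|\le1$. Q.E.D.

**Theorem 1.** Let $G$ and $Q$ be any symmetric matrices, and let $\sigma=\|Es\|/\|s\|>0$. With $m=2$, $\tau=0$ and at most four exact measurements, the procedure finds a unit vector $u$ such that the SR1 update for the pair $(u,Qu)$ satisfies
$$|u^TEu|\ge\sigma,\qquad \|E^*\|_F^2\le\|E\|_F^2-\sigma^2,\tag{11}$$
and $\operatorname{rank}E^*=\operatorname{rank}E-1$. In neither inequality can $\sigma$ be replaced by a larger multiple of $\sigma$.

**Proof of Theorem 1.** With exact measurements, step C is the Lanczos process, so (8) holds with $F=E$. Then (9) and (2) give (11). The matrix $E^*$ annihilates the null space of $E$, and also $u$, which is not in that space. Since the change has rank one, the rank falls by exactly one. For $E=\sigma v_1v_1^T$, no direction does better than (11). Q.E.D.

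The next statement recovers the feasibility, descent and nonsingularity conclusions of [1, Theorem 5]. By Example 2, the use of two new points cannot be avoided in general.

**Corollary 1.** Let $f$ be quadratic, and let $s$ be a feasible descent direction at $x$ with $Es\ne0$. There are $x',x''\in C$ with $f(x'')\le f(x')<f(x)$ such that the direction of $s^{**}=x''-x'$ satisfies (11). If $G$ and $Q$ are nonsingular and $0<\epsilon<1$, the points can be chosen so that (11) holds with $(1-\epsilon)\sigma$ in place of $\sigma$, and
$$(y^{**})^T(Hy^{**}-s^{**})\ne0,\qquad y^{**}=g(x'')-g(x').$$

**Proof of Corollary 1.** The interior points of $C$ at which $f<f(x)$ form a nonempty open set. This set contains two points differing by a nonzero multiple of any prescribed $u$, and we label them in order of their function values.

For the second assertion, the displayed quantity is the quadratic form of $QHQ-Q=-QHE$ at $s^{**}$. This symmetric matrix is nonzero, so its form is nonzero on a dense set. Both left sides in (11) are continuous near the $u$ of Theorem 1, so a small change of $u$ suffices. Q.E.D.

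We now show that three measurements are too few. A rule knows the pair $(u,Qu)$ only if $u$ lies in the span of the measured directions. The proof uses a resisting oracle in the manner of Nemirovski and Yudin [18].

**Theorem 2.** Let $n\ge6$ and $0<\gamma\le1$. Consider a deterministic rule that measures $E$ exactly along a unit vector $s$ and two further adaptively chosen vectors, and returns a unit vector $u$ in their span. There is a symmetric $E$ with $\|Es\|=1$ for which either $|u^TEu|<\gamma$ or $\|E^*\|_F>\|E\|_F$.

**Proof of Theorem 2.** We may assume that the measured vectors $v_1=s,v_2,v_3$ are orthonormal. Let $\mathcal V$ be their span. Put $B_1=1$ and $B_2=B_3=B>16/\gamma^2$. When $v_j$ is presented, choose a unit vector $d_j$ orthogonal to $v_1,\dots,v_j,d_1,\dots,d_{j-1}$, and answer
$$Ev_j=B_jd_j+\sum_{i<j}B_i(d_i^Tv_j)v_i.$$
These answers are consistent with a symmetric $E$ whose diagonal block on $\mathcal V^\perp$ is arbitrary. Let $u=\sum u_jv_j$ and $w=Eu$, and suppose $|u^Tw|\ge\gamma$.

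First suppose that $w$ has a component $w_\perp\ne0$ in $\mathcal V^\perp$. Adding a multiple of $w_\perp w_\perp^T$ to $E$ changes neither the answers nor $\theta$, but gives $\rho$ any value we please. So (2) can be made negative.

Now suppose $w\in\mathcal V$. Then $0=d_3^Tw=Bu_3$. Hence $u^Tw=2u_1u_2\,d_1^Tv_2$, which gives $|u^Tw|\le1$ and $|u_2|\ge\gamma/2$. Since $d_2^Tw=Bu_2$, we obtain $|\theta|\ge B^2\gamma^2/4>4B$. The block of $E$ on $\mathcal V$ has Frobenius norm at most $(2+2B^2)^{1/2}\le2B$, so $|\rho|\le2B$. Again (2) is negative. Q.E.D.

## 5. Updating with Errors

With errors, the rank of $E$ need not fall. We replace it by the smoothed rank
$$\Psi(E)=\operatorname{tr}\,E^2(E^2+t^2I)^{-1},\qquad t>0,$$
which lies between $0$ and $\operatorname{rank}E$. This is the effective dimension familiar from ridge regression. Following a resolvent trace through rank one changes is also the method of Batson, Spielman and Srivastava [19]. The two extra measurements for $m=3$ provide the vector $\bar u$ of Lemma 2, which forces $\Psi$ to fall by nearly one when $\tau/\eta$ is large.

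**Theorem 3.** Let $Q$ and $G_0$ be symmetric, and let $r=\operatorname{rank}(G_0-Q)$. Starting from $G_0$, apply the procedure with $m=3$ and $\tau\ge128\eta>0$ to any sequence of trial steps, with any measurements satisfying (3). Put $t^2=3.5\,\eta\tau$.

(a) Every update has $|u^Tw|\ge\sigma>\tau$ and
$$\|E^*\|_F^2\le\|E\|_F^2-\sigma(\sigma-7\eta).$$

(b) The total number $N$ of updates satisfies
$$N\le\frac{\Psi(G_0-Q)}{1-64\eta/\tau}\le2r.$$

(c) If $r\ge1$ and $\tau\ge64(r+1)\eta$, then $N\le r$. If an $r$th update is made, the resulting matrix satisfies $\|G-Q\|\le\tau$.

**Proof of Theorem 3.** Consider one update. Extend $v_1,\dots,v_k$ to an orthonormal basis. Define a symmetric $F$ by setting, for $i\ge j$,
$$v_i^TFv_j=\begin{cases}v_i^Tz_j,&j\le k,\\ v_i^TEv_j,&j>k.\end{cases}$$
By step C, $z_j$ lies in the span of $v_1,\dots,v_{j+1}$ for $j<k$. If $k<2m$, then $z_k$ lies in the span of $v_1,\dots,v_k$. Hence $F$ satisfies (8). In this basis, the lower triangle of $F-E$ has at most six nonzero columns, each of norm at most $\eta$. Therefore
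$$\|F-E\|\le\sqrt{12}\,\eta\le\nu,\qquad \nu=3.5\,\eta.$$

(a) We have $|\rho-\rho_F|\le\nu$. By (9), the decrease in (2) is at least $|\theta|(\sigma-2\nu)\ge\sigma(\sigma-7\eta)$. The bound on $u^Tw$ is part of (9).

(b) Since $0\le\Psi$, it suffices to prove that each update satisfies
$$\Psi(E)-\Psi(E^*)\ge1-64\eta/\tau.\tag{12}$$
Put $\kappa=(\nu/\tau)^{1/2}$. Then $\kappa<1/6$ and $t/\tau=\nu/t=\kappa$. Lemma 2 gives
$$w=Eu+e,\quad u=E\bar u+\bar e,\qquad \|e\|\le\nu,\quad\|\bar u\|\le1/\tau,\quad\|\bar e\|\le\kappa^2.\tag{13}$$

Let $R=(E^2+t^2I)^{-1}$ and $A=E+\mathrm itI$, where $\mathrm i^2=-1$. Transposes below are taken without conjugation. Write
$$\xi=A^{-1}w=p+\mathrm iq,\qquad p=ERw,\quad q=-tRw,$$
and put $S=\|p\|^2+\|q\|^2=w^TRw$. By (13),
$$q=-tR(E^2\bar u+E\bar e+e),\qquad u-p=t^2Ru-ERe=t^2R(E\bar u+\bar e)-ERe.$$
Using $\|E^2R\|\le1$, $\|ER\|\le1/(2t)$ and $\|R\|\le1/t^2$, we obtain
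$$\|q\|\le2\kappa+\kappa^2/2\le2.1\kappa,\qquad \|u-p\|\le\kappa+\kappa^2\le0.2,\qquad \sqrt S\ge\|p\|\ge0.8.\tag{14}$$

Next consider the number $d=u^Tw-w^T\xi$. Its imaginary part is $tS>0$. Its real part is $w^T(u-p)=tX$, where
$$X=-q^Tu-p^Te/t.$$
We have $\Psi(E)=n-\operatorname{Re}(\mathrm it\operatorname{tr}A^{-1})$. By the Sherman–Morrison formula, $(E^*+\mathrm itI)^{-1}=A^{-1}+\xi\xi^T/d$. Therefore
$$\Psi(E)-\Psi(E^*)=\operatorname{Re}\frac{\xi^T\xi}{S-\mathrm iX}=\frac{(S-2\|q\|^2)S-2Xp^Tq}{S^2+X^2}.$$
Subtracting from one gives
$$1-\Psi(E)+\Psi(E^*)=\frac{2S\|q\|^2+X^2+2Xp^Tq}{S^2+X^2}\le\frac{2\|q\|^2}{S}+\Big(\frac{X+p^Tq}{S}\Big)^2.\tag{15}$$

By (14), the first term on the right is at most $14\kappa^2$. Also $X+p^Tq=q^T(p-u)-p^Te/t$, so
$$\frac{|X+p^Tq|}{S}\le\frac{0.42\kappa}{0.64}+\frac{\kappa}{0.8}<2\kappa.$$
Thus (15) is at most $18\kappa^2=63\eta/\tau$, which proves (12).

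(c) Here $\Psi(G_0-Q)<r$ and $1-64\eta/\tau\ge r/(r+1)$, so $N<r+1$. Suppose that $\|E\|>\tau$ after $r$ updates. A trial step along a dominant eigenvector of $E$, with exact measurements, would then cause another update. This contradicts $N\le r$. Q.E.D.

Thus the measurement errors do not accumulate. With $\tau=64(r+1)\eta$, the bound of $r$ updates from the exact theory is retained, and the error after $r$ updates is linear in $r$. The corresponding estimate in [4] is exponential in the number of updates.

**Note 1.** The Hessian may vary. Suppose the measurements for the $j$th update satisfy (3) with $Q_j$ in place of $Q$. If $\nabla^2f$ has Lipschitz constant $L$, step A achieves this with $Q_j$ the Hessian at the current point and $\eta=Lh+2\delta/h$. Then (a) and (12) hold relative to $Q_j$. The derivative of $\lambda^2/(\lambda^2+t^2)$ has modulus at most $1/t$, so the gradient of $\Psi$ has spectral norm at most $1/t$. Summing (12) gives, with $\|\cdot\|_{\rm tr}$ the trace norm,
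$$(1-64\eta/\tau)\,N\le\Psi(G_0-Q_1)+t^{-1}\sum_{j<N}\|Q_{j+1}-Q_j\|_{\rm tr}.$$

**Note 2.** Near singularity of $G$, the other concern of [1], can be removed by the same test. Let $Q$ be nonsingular, with $(\tau+\eta)\|Q^{-1}\|\le1/2$. Test a unit eigenvector $v$ of $G$ for an eigenvalue $\lambda$ of least modulus, and repeat until the test is passed. By Theorem 3 there are at most $2r$ failures in the entire run. On passing, $1/\|Q^{-1}\|\le\|Qv\|\le|\lambda|+\tau+\eta$. Hence $\|H\|\le2\|Q^{-1}\|$.

## 6. Constrained Steps and Convergence

Assume (A), and take $\eta=\zeta+2\delta/h>0$, $m=3$ and $\tau=128\eta$. Starting from $x_0\in C$ and any symmetric $G_0$, repeat the following cycle. A failed test causes an update and starts a new cycle at the same $x$.

1. Test an eigenvector of $G$ for its smallest eigenvalue.
2. Find a Kuhn–Tucker point $s$ for minimizing $\tilde g(x)^Ts+s^TGs/2$ subject to $x+s\in C$. Test $s$, counting $s=0$ as a pass.
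3. Move to $x+s$.

**Theorem 4.** Assume (A), and let $r=\operatorname{rank}(G_0-Q)$. Suppose either (i) $C$ is bounded, or (ii) $\nabla^2f\succeq\mu I$ on $C$ with $\mu\ge520\eta$. Then the cycle is well defined, and the $j$th move is completed within $28r+5j$ gradient evaluations, all in $C$. Its endpoint $x_j$ satisfies the Kuhn–Tucker conditions for $f$ with a residual of norm at most $\delta+130\eta\|x_j-x_{j-1}\|$. In case (ii), with $x_{\rm opt}$ the minimizer of $f$ on $C$,
$$\|x_j-x_{\rm opt}\|\le\Big(\frac{174\,\eta}{\mu}\Big)^j\|x_0-x_{\rm opt}\|+\frac{2\delta}{\mu}.\tag{16}$$

**Proof of Theorem 4.** A unit vector $v$ that passes has $\|Ev\|\le129\eta$. In case (ii), step 1 therefore ensures $G\succeq(\mu-130\eta)I\succ0$. So in either case the problem in step 2 has a solution.

By Theorem 3, at most $2r$ cycles end in an update, and each uses at most seven measurements. A cycle ending in a move uses at most two. Each measurement costs two evaluations, and $\tilde g(x)$ is needed once per iterate. This gives the count.

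For a move from $x$ to $x^*=x+s$, put $e=g(x^*)-\tilde g(x)-Gs$. Then
$$\|e\|\le\delta+(\zeta+129\eta)\|s\|\le\delta+130\eta\|s\|.$$
Step 2 gives $(g(x^*)-e)^T(x'-x^*)\ge0$ for all $x'\in C$, which is the assertion about the residual.

In case (ii), take $x'=x_{\rm opt}$ and use $g(x_{\rm opt})^T(x^*-x_{\rm opt})\ge0$. This yields
$$\mu\|x^*-x_{\rm opt}\|^2\le(g(x^*)-g(x_{\rm opt}))^T(x^*-x_{\rm opt})\le\|e\|\,\|x^*-x_{\rm opt}\|.$$
Put $\gamma=130\eta/\mu\le1/4$. Since $\|s\|\le\|x-x_{\rm opt}\|+\|x^*-x_{\rm opt}\|$, we get
$$\|x^*-x_{\rm opt}\|\le\frac{4\gamma}{3}\|x-x_{\rm opt}\|+\frac{4\delta}{3\mu}.$$
Iterating, with $4\gamma/3\le1/3$, proves (16). Q.E.D.

Neither $\|Q\|$ nor the active set enters these bounds, and $n$ enters only through $r$. The last term in (16) is within a factor 2 of the best possible for a method using only gradients. Indeed, both functions $\mu\|x\|^2/2\pm\delta e_1^Tx$ can return the computed gradient $\mu x$, and their minimizers are $2\delta/\mu$ apart.

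## 7. Summary

The repair in [1] guarantees a nonzero denominator. For quadratics with exact gradients, the repair given here guarantees a sharp lower bound on the denominator of (1) and a sharp decrease of the Hessian error. For $n\ge6$ it uses the fewest gradient differences possible for a deterministic rule. With two more differences, error reduction and finite termination persist under bounded measurement errors, for arbitrary trial steps and indefinite matrices.

The price is up to twelve gradient evaluations per update, so the procedure is most attractive when $G_0-Q$ has low rank or small $\Psi$. We do not claim that the number six or the constants in Theorems 3 and 4 are optimal. No numerical tests are reported.
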